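\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\LL}{{\bf L}}
\newcommand{\qed}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\bf Covering numbers for bounded variation, monotone and convex functions under an arbitrary measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the power growth of the $\ve$-entropy in $\LL^1(\mu)$ for balls of bounded variation functions on any open set, and for every convex class closed under maxima. The measure $\mu$ is arbitrary, provided the functions are defined $\mu$-almost everywhere. The entropy is at most, or exactly, of order $\ve^{-\nu}$ if and only if the elementary lower bound given by disjoint bumps is. For $BV$ and first order Sobolev balls on any metric measure space, power growth is determined by the higher-order Cheeger constants and their $\LL^p$ analogues. As consequences, a Sobolev inequality alone implies the Euclidean entropy bound, and the higher-order Cheeger inequality holds without logarithmic loss when the Cheeger constants grow like a power.
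\end{abstract}

\section{Introduction}
Rates of estimation in statistics, the cost of approximation, and the compactness of solution sets of differential equations are all measured by the $\ve$-entropy of Kolmogorov and Tikhomirov \cite{KT}.

\begin{definition}
For a subset $E$ of a metric space $Y$ and $\ve>0$, let $\mathcal N_\ve(E|Y)\le\infty$ be the least number of sets of diameter at most $2\ve$ whose union contains $E$. The $\ve$-entropy of $E$ is
\[
\HH_\ve(E~|~Y)=\log_2\mathcal N_\ve(E~|~Y).
\]
\end{definition}

For the $\LL^1$-distance of Lebesgue measure on an $n$-dimensional cube, the entropy of the standard classes is known. It has order $\ve^{-n}$ for bounded monotone functions \cite{GW} and $\ve^{-n/2}$ for bounded convex functions \cite{Br,GS}. For functions of bounded variation the order is $\ve^{-n}$. This goes back to Birman and Solomyak \cite{BS}, and Dutta and Nguyen \cite{DN} gave a direct proof with explicit constants. Such estimates and their extensions \cite{CDN} underlie the quantitative compactness theory of conservation laws and Hamilton--Jacobi equations \cite{DLG,ACN,BDN}.

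In all these examples the lower bound comes from one construction: place $k$ small bumps on disjoint sets and switch them on and off independently. This makes sense on any domain and for any measure. The upper bounds depend on geometry. In \cite{DN}, for instance, one divides the cube into equal subcubes, applies the Poincar\'e inequality on each, and orders them along a path. Extensions to fractal measures and irregular domains rest on decompositions built for the case at hand, see \cite{ET,Tr,Va}.

A general theory exists for the supremum of the entropy over all probability measures. Under a regularity assumption, this supremum is equivalent to the scale-sensitive dimension, which counts shattered points (Mendelson and Vershynin \cite{MV}, Rudelson and Vershynin \cite{RV}). For $BV$ functions of one variable the supremum has order $1/\ve$ \cite{BKP}. When $n\ge2$, however, it is infinite for each of the three classes above, and so gives no information about a particular measure.

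We show that, in the scale of powers of $\ve$, the bump construction is optimal for every measure $\mu$. Let $b_k$ be the largest total mass of $k$ disjoint bumps of equal mass that a class $\F\subset\LL^1(\mu)$ can switch on and off (Definition \ref{bump}). If $\F$ is {\it stable} in the sense of Definition \ref{stable}, then for every $\nu>0$
\begin{equation}\label{intro}
\sup_{\ve>0}~\ve^\nu\,\HH_\ve\big(\F~|~\LL^1(\mu)\big)~\asymp~\sup_{k\ge1}~k\,b_k^\nu ,
\end{equation}
with constants depending only on $\nu$. Moreover, the entropy has exact order $\ve^{-\nu}$ if and only if $b_k\asymp k^{-1/\nu}$. This applies to the class of \cite{DN} on an arbitrary open set, and to every convex class closed under maxima or under minima. Examples of the latter are bounded monotone functions on a partially ordered set and bounded convex, semiconcave or subharmonic functions. The precise statement is Theorem \ref{main} in Section 3. Stability cannot be weakened to convexity, and $b_k\to0$ alone does not imply compactness (Remark \ref{sharp}).

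In Section 4 we treat $BV$ and $W^{1,p}$ balls on metric measure spaces and weighted graphs, with no doubling condition or Poincar\'e inequality. There $1/b_k$ is replaced by the $k$-th Cheeger constant or its $\LL^p$ analogue (Theorem \ref{cheeger}). This has two consequences.

First, a Sobolev inequality of dimension $\nu$ is equivalent to a weighted entropy bound of order $\ve^{-\nu}$. That Sobolev inequalities lead to compactness is classical, see \cite{HK}. For $p=2$ the equivalence is a form of the Cwikel--Lieb--Rozenblum bound, known in this generality from semigroup methods \cite{LY,LS}. We are not aware of an earlier result of this kind for $BV$ or for $p\neq2$.

Second, we obtain a lower bound for eigenvalues. The higher-order Cheeger inequalities of \cite{LOT,LRTV}, extended beyond finite graphs in \cite{Mi}, lose a power of $\log k$, and in general they must. We show that nothing is lost when the Cheeger constants grow like a power of $k$.

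Both theorems rest on the following idea. A finite family of functions is a map into $\R^m$, and we choose the best $k$ centers for its image. The loss caused by deleting one center is a bump, and the $k$ bumps so obtained are disjoint. Thus the gain from the $k$-th center is controlled by $b_k/k$, and these gains can be summed. Localizing a family of functions by partitioning its image is the approach of \cite{LOT}. The deletion inequality is familiar in vector quantization \cite{GLP}, as is the use of Bregman divergences \cite{BMDG}. The passage from local to global entropy is classical \cite{Lo}.

\section{Notations and preliminaries}
Let $(X,\mu)$ be a measure space. All functions are real and measurable. They are defined everywhere, or up to null sets of a measure with respect to which $\mu$ is absolutely continuous. We use the following notation:
\begin{itemize}
\item $\|\cdot\|_p$ is the norm of $\LL^p(\mu)$, where $1\le p<\infty$;
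\item $a_+=\max\{a,0\}$ and $\log_+a=(\log_2a)_+$;
\item $\E\, y_j=\frac1m\sum_{j=1}^my_j$ and $|y|_p=(\E|y_j|^p)^{1/p}$ for $y\in\R^m$;
\item functions $f_1,\dots,f_k$ are {\it disjoint} if $f_if_l=0$ for $i\ne l$;
\item a set is {\it $r$-separated} if its mutual distances exceed $r$;
\item $|Du|(\Omega)$ is the total variation of $u\in\LL^1_{loc}(\Omega)$ on an open set $\Omega\subset\R^n$;
\item $A\asymp B$ means that $A/B$ lies between two positive constants.
\end{itemize}

\begin{definition}\label{stable}
A nonempty class $\F\subset\LL^1(\mu)$ is stable if
\[
\max_{0\le i\le k}~\sum_{j=1}^mw_{ij}u_j~\in~\F
\]
for all $k\ge0$, $m\ge1$, all $u_1,\dots,u_m\in\F$ (repetitions allowed) and all weights $0\le w_{ij}\le1/m$.
\end{definition}

There are two main families of examples.

(a) A convex class that contains $0$ and is closed under maxima is stable. The quantities studied below are unchanged by translating or reflecting $\F$. Our results therefore apply to every nonempty convex class closed under maxima, or under minima.

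(b) The map $\Psi(y)=\max_i\sum_jw_{ij}y_j$ vanishes at $0$ and is $1$-Lipschitz for $|\cdot|_1$. Hence $v=\Psi(u_1,\dots,u_m)$ satisfies $|v|\le\E|u_j|$, and $|\nabla v|\le\E|\nabla u_j|$ if the $u_j$ are smooth. By mollification and lower semicontinuity, $|Dv|(\Omega)\le\E|Du_j|(\Omega)$ in general. Thus
\begin{equation}\label{BV}
\F_{[\Omega,M,V]}=\big\{u:\Omega\to[-M,M]~\big|~|Du|(\Omega)\le V\big\}
\end{equation}
is stable for every open set $\Omega$ and finite Borel measure $\mu$. If $\mu$ is not absolutely continuous, we admit only continuous functions in (\ref{BV}). The same argument applies to H\"older balls and to weighted, fractional and first order Sobolev balls contained in $\LL^1(\mu)$.

\begin{definition}\label{bump}
The class $\F$ shatters disjoint functions $f_1,\dots,f_k\ge0$ if there is a function $g$ with the following property. For each $S\subset\{1,\dots,k\}$, some $u_S\in\F$ satisfies
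\[
u_S\ge g+f_i~\hbox{ on }\{f_i>0\}\quad(i\in S),\qquad\quad u_S\le g~\hbox{ on }\{f_i>0\}\quad(i\notin S).
\]
The bump number $b_k$ is the supremum of $k\cdot\min_i\|f_i\|_1$ over all such families.
\end{definition}

Taking $f_1=(u-u')_+$ with $u,u'\in\F$, and merging bumps in groups of $\lfloor k/j\rfloor$, one finds
\begin{equation}\label{bprop}
\mathrm{diam}\,\F\le2b_1,\qquad\qquad b_k\le2b_j\quad\hbox{for }j\le k.
\end{equation}

Section 4 uses an abstract version of the norm $\|\nabla u\|_{\LL^p}$.

\begin{definition}
A $p$-energy is a seminorm $N$ on a linear space $\DD$ of functions on $X$ with the following properties.
\begin{itemize}
\item[{\rm(E1)}] Let $\psi_1,\dots,\psi_k:\R^m\to[0,\infty)$ be $1$-Lipschitz for $|\cdot|_p$, vanish at $0$, and have pairwise disjoint closed supports. If $u_1,\dots,u_m\in\DD$, then $f_i=\psi_i(u_1,\dots,u_m)\in\DD$ and $\sum_iN(f_i)^p\le\E\,N(u_j)^p$.
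\item[{\rm(E2)}] If $f_1,\dots,f_k\in\DD$ are disjoint, then $N(\sum_if_i)^p\le2^{p-1}\sum_iN(f_i)^p$.
\end{itemize}
\end{definition}

The following are $p$-energies.
\begin{itemize}
\item $N(u)^p=\int|\nabla u|^p\,d\mathfrak m$, for locally Lipschitz functions on a metric space with a Borel measure $\mathfrak m$, where $|\nabla u|$ is the slope. In (E1), at most one $f_i$ is nonzero near a given point, and $|\nabla f_i|^p\le\E|\nabla u_j|^p$. In (E2), $|\nabla\sum_if_i|\le\max_i|\nabla f_i|$.
\item $N(u)=|Du|(\Omega)$ with $p=1$, by the previous example, mollification and lower semicontinuity.
\item $N(u)^p=\int|u(x)-u(x')|^p\,dJ(x,x')$ for any measure $J$ on $X\times X$. This includes weighted graphs. At most two of the $f_i$ contribute to a given pair $(x,x')$, which gives (E2). Following the segment from $y$ to $y'$ shows that $\sum_i|\psi_i(y)-\psi_i(y')|\le|y-y'|_p$, which gives (E1).
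\end{itemize}
One may always add $\int|u|^p\,d\mathfrak m'$ to $N(u)^p$, for any measure $\mathfrak m'$ for which this is defined.

We end the section with the chaining argument used in both theorems.

\begin{lemma}\label{chain}
Let $\F$ be a subset of a normed space $Y$, and let $\beta_k\in[0,\infty]$, $k\ge1$, with $\beta_1\ge\mathrm{diam}\,\F$. Assume that, whenever $r>0$, $\beta_k\le r$ and $u_0\in\F$, every $r$-separated subset of $\F\cap\overline B(u_0,2r)$ has at most $2^{C_0k}$ elements. Then
\[
\HH_\ve(\F~|~Y)~\le~2C_0\sum_{k\ge1}\log_+\frac{2\beta_k}{\ve}\qquad\hbox{for all }\ve>0.
\]
\end{lemma}
{\bf Proof.} We may assume that the sum is finite. Let $n(r)$ be the number of $k$ with $\beta_k>r$. Let $K(r)$ be the least number of closed $r$-balls centered in $\F$ that cover $\F$. If $r\ge\mathrm{diam}\,\F$, then $K(r)=1$. Otherwise $n(r)\ge1$, so $\beta_k\le r$ for some $k\le2n(r)$. Maximal $r$-separated subsets of the $2r$-balls then give $K(r)\le2^{2C_0n(r)}K(2r)$. Hence $\log_2K(\ve)\le2C_0\sum_{i\ge0}n(2^i\ve)$, and the index $k$ is counted in this sum at most $\log_+(2\beta_k/\ve)$ times.
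\qed

\section{Estimates of the $\ve$-entropy for stable classes}
For $\alpha>0$ we regularize the bump numbers by setting
\[
b_k^{(\alpha)}=\sup_{j\ge k}~(j/k)^\alpha\,b_j .
\]
This is comparable to $b_k$ when $k^\alpha b_k$ is nonincreasing up to a constant factor.

\begin{theorem}\label{main}
Let $\F\subset\LL^1(\mu)$ be stable. For all $\alpha,\ve>0$,
\begin{equation}\label{est}
\frac18\,\sup\{k~|~b_k>8\ve\}~\le~\HH_\ve\big(\F~|~\LL^1(\mu)\big)~\le~C\sum_{k\ge1}\log_+\frac{C_\alpha\,b_k^{(\alpha)}}{\ve},
\end{equation}
where $\sup\emptyset=0$, $C$ is absolute and $C_\alpha$ depends only on $\alpha$.

For $\F=\F_{[\Omega,M,V]}$, the same holds with $b_k$ replaced by
\begin{equation}\label{bprime}
b_k'=\sup\Big\{k\cdot\min_i\|f_i\|_1~\Big|~f_1,\dots,f_k\in\F\hbox{ disjoint},~f_i\ge0,~\sum_i|Df_i|(\Omega)\le V\Big\}.
\end{equation}
\end{theorem}

{\bf Proof.} {\it (Upper estimate)} Fix $u_0\in\F$ and an $r$-separated family $u_1,\dots,u_m\in\F$ with $\|u_j-u_0\|_1\le2r$. We will find $c_\alpha\in(0,1/2]$ and an absolute constant $C_0$ such that
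\begin{equation}\label{local}
b_k^{(\alpha)}\le c_\alpha r\qquad\Longrightarrow\qquad m\le2^{C_0k}.
\end{equation}
By (\ref{bprop}), Lemma \ref{chain} with $\beta_k=b_k^{(\alpha)}/c_\alpha$ then gives the upper estimate.

\medskip
{\bf 1.} We set up a quantization problem. Put
\[
s=\E|u_j-u_0|,\qquad t_j=\frac{u_j-u_0}{s},\qquad\mathcal C=\{c\in\R^m~|~|c|_1\le1\},
\]
with $t_j=0$ where $s=0$. Then $\int s\,d\mu\le2r$ and $t(x)\in\mathcal C$. Let $\delta=\alpha/4$, and define the even convex function $\varphi$ by
\[
\varphi(0)=\varphi'(0)=0,\qquad\varphi''(\xi)=\delta(1+|\xi|)^{-1-\delta}.
\]
Observe that $|\varphi'|\le1$. The Bregman divergence of $\varphi$ is
\[
\Delta(\xi,\zeta)=\varphi(\xi)-\varphi(\zeta)-\varphi'(\zeta)(\xi-\zeta)=\int_\zeta^\xi(\xi-\eta)\varphi''(\eta)\,d\eta~\ge~0.
\]
Keep one center $c^0=0$ fixed, and for $K\ge0$ let
\begin{equation}\label{qK}
q_K=\min_{c^1,\dots,c^K\in\mathcal C}~\int_Xs\cdot\min_{0\le i\le K}\E\,\Delta(t_j,c^i_j)~d\mu .
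\end{equation}
Since $\mathcal C$ is compact and $\Delta$ is continuous, the minimum is attained and $q_K\to0$ as $K\to\infty$.

\medskip
{\bf 2.} We claim that
\begin{equation}\label{gain}
q_{K-1}-q_K~\le~24\,b_K/K\qquad\hbox{for all }K\ge1.
\end{equation}
For $c\in\mathcal C$ set $\gamma(c)=\E[c_j\varphi'(c_j)-\varphi(c_j)]\in[0,1]$ and
\[
\ell_c=\E\big[\varphi'(c_j)(u_j-u_0)\big]-\gamma(c)\,s .
\]
Then
\begin{equation}\label{dual}
s\cdot\E\,\Delta(t_j,c_j)=s\cdot\E\,\varphi(t_j)-\ell_c .
\end{equation}
The function $z=\frac12\E\max\{u_j,u_0\}$ belongs to $\F$. Indeed, it is the maximum over $J\subset\{1,\dots,m\}$ of $\frac1{2m}\big(\sum_{j\in J}u_j+\sum_{j\notin J}u_0\big)$, so stability applies to the list formed by $u_1,\dots,u_m$ and $m$ copies of $u_0$. Since $s=4z-\E u_j-u_0$, we have
\[
\ell_c=\E\Big[\big(\gamma(c)+\varphi'(c_j)\big)u_j+\big(\gamma(c)-\varphi'(c_j)\big)u_0-4\gamma(c)z\Big].
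\]
All three coefficients lie in $[-4,4]$. Consider the list of $3m$ functions formed by $u_1,\dots,u_m$, $m$ copies of $u_0$ and $m$ copies of $z$. Then
\[
v_c=\frac{\ell_c+4(\E u_j+u_0+z)}{24}
\]
is a combination of this list with weights in $[0,\frac1{3m}]$. Hence every finite maximum of functions $v_c$ belongs to $\F$.

Take optimal centers $c^1,\dots,c^K$ in (\ref{qK}), write $v_i=v_{c^i}$, and define
\[
f_i=\Big(v_i-\max_{0\le l\le K,\ l\ne i}v_l\Big)_+,\qquad i=1,\dots,K.
\]
These functions are disjoint. They are shattered by $\F$: take $u_S=\max_{l\in S\cup\{0\}}v_l$, and $g=\max_{l\ne i}v_l$ on $\{f_i>0\}$. By (\ref{dual}), deleting the center $c^i$ increases the integrand in (\ref{qK}) by exactly $24f_i$. Therefore $q_{K-1}\le q_K+24\|f_i\|_1$ for every $i$, which proves (\ref{gain}).

Summing (\ref{gain}) and using $q_K\to0$, we obtain
\begin{equation}\label{tail}
q_K~\le~24\sum_{j>K}\frac{b_j}j~\le~\frac{24}\alpha\Big(\frac kK\Big)^\alpha b_k^{(\alpha)}\qquad\hbox{for }K\ge k.
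\end{equation}

\medskip
{\bf 3.} The divergence $\Delta$ gives weak control of large values of $t_j$. These values are rare, so we can afford to describe them with more centers. Let $T_h$ be the truncation to $[-2^h,2^h]$, and set
\[
\tau_0=T_0,\qquad\tau_h=T_h-T_{h-1}\quad(h\ge1).
\]
Then $\sum_h\tau_h(\xi)=\xi$, and $\tau_h$ is a $1$-Lipschitz function of $T_h$. Coordinates of points of $\mathcal C$ are bounded by $m$, so only finitely many $h$ contribute below.

Restricting the integral that defines $\Delta(\xi,\zeta)$ to the interval between $T_h\zeta$ and $T_h\xi$ gives
\begin{equation}\label{breg}
\Delta(\xi,\zeta)~\ge~\frac\delta2\,2^{-\delta(h+1)}\,\frac{|T_h\xi-T_h\zeta|^2}{1+|\xi|+|\zeta|}.
\end{equation}
For each $h\ge0$ let $K_h=\lceil k2^{h/2}\rceil$. Choose optimal centers $c^{h,0}=0,c^{h,1},\dots,c^{h,K_h}$ for $q_{K_h}$. Partition $X$ into measurable sets $X_{h,i}$ on which the inner minimum in (\ref{qK}) is attained at $c^{h,i}$. Since $\E(1+|t_j|+|c_j^{h,i}|)\le3$, the Cauchy--Schwarz inequality, (\ref{breg}) and (\ref{tail}) yield
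\begin{equation}\label{layer}
\begin{aligned}
\sum_i\int_{X_{h,i}}s\cdot\E\big|\tau_h(t_j)-\tau_h(c^{h,i}_j)\big|\,d\mu
~&\le~\Big(\frac{12}\delta\,2^{\delta(h+1)}q_{K_h}\,r\Big)^{1/2}\\
&\le~C'_\alpha\,2^{-\alpha h/8}\big(b_k^{(\alpha)}r\big)^{1/2}.
\end{aligned}
\end{equation}
Let $a_{h,i}(j)$ be $\tau_h(c_j^{h,i})$ rounded toward $0$ to a multiple of $2^{-h-5}$, and put
\[
\tilde u_j=u_0+s\sum_{h\ge0}\sum_{i=1}^{K_h}a_{h,i}(j)\,{\bf 1}_{X_{h,i}} .
\]
The rounding contributes at most $2^{-4}\int s\,d\mu\le r/8$ to $\|u_j-\tilde u_j\|_1$. Summing (\ref{layer}) over $h$, we can choose $c_\alpha$ so that $b_k^{(\alpha)}\le c_\alpha r$ implies
\begin{equation}\label{err}
\E\,\|u_j-\tilde u_j\|_1~\le~r/4 .
\end{equation}

\medskip
{\bf 4.} Regard $j$ as uniformly distributed on $\{1,\dots,m\}$, and let $\mathrm{Ent}$ denote Shannon entropy in bits. The function $\tilde u_j$ is determined by the code $a(j)=(a_{h,i}(j))_{h,i}$. Each $a_{h,i}$ takes at most $2^{2h+7}$ values. For $h\ge1$ it vanishes unless $|c_j^{h,i}|>2^{h-1}$, and this event has probability at most $2^{1-h}$ because $c^{h,i}\in\mathcal C$. Thus $\mathrm{Ent}(a_{h,i})\le C(h+1)2^{-h}$, and by subadditivity
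\[
\mathrm{Ent}(a)~\le~C\sum_{h\ge0}K_h(h+1)2^{-h}~\le~C'k .
\]
By (\ref{err}), the set $G$ of indices with $\|u_j-\tilde u_j\|_1\le r/2$ has at least $m/2$ elements. Distinct indices in $G$ have distinct codes, since the $u_j$ are $r$-separated. Conditioning on whether $j\in G$, we get $\mathrm{Ent}(a)\ge\frac12\log_2(m/2)$. This proves (\ref{local}).

\medskip
Suppose now that $\F=\F_{[\Omega,M,V]}$. The functions $f_i$ of Step 2 have the form $\psi_i$ applied to the list of $3m$ functions, where the $\psi_i$ are disjoint, vanish at $0$, and are $1$-Lipschitz for $|\cdot|_1$. Hence $0\le f_i\le M$. Applying (E1) to $(\psi_i-\eta)_+$ and letting $\eta\downarrow0$ gives $\sum_i|Df_i|(\Omega)\le V$. So (\ref{gain}) holds with $b'_K$. Also $\mathrm{diam}\,\F\le2b_1'$, as one sees by taking $f_1=|u|$. The upper estimate therefore holds for $b_k'$.

\bigskip
{\it (Lower estimate)} We count as in \cite{DN}. If $b_k>8\ve$, the functions in Definition \ref{bump} can be chosen so that
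\[
\|u_S-u_{S'}\|_1~\ge~\frac{8\ve}k\,\mathrm{Card}(S\triangle S').
\]
A set of diameter at most $2\ve$ that contains $u_S$ can contain $u_{S'}$ only if $\mathrm{Card}(S\triangle S')\le k/4$. By Hoeffding's inequality there are at most $2^ke^{-k/8}$ such $S'$. Hence $\mathcal N_\ve\ge e^{k/8}$. Finally $b_k'\le b_k$, because the bumps in (\ref{bprime}) are shattered with $g=0$ and $u_S=\sum_{i\in S}f_i$.
\qed

\begin{corollary}\label{power}
Let $\F\subset\LL^1(\mu)$ be stable and let $\nu>0$.
\begin{itemize}
\item[{\rm(i)}] The equivalence (\ref{intro}) holds, with constants depending only on $\nu$.
\item[{\rm(ii)}] $\HH_\ve(\F~|~\LL^1(\mu))\asymp\ve^{-\nu}$ for small $\ve$ if and only if $b_k\asymp k^{-1/\nu}$ for $k\ge1$.
\end{itemize}
For $\F_{[\Omega,M,V]}$ one may use $b_k'$ in place of $b_k$.
\end{corollary}
{\bf Proof.} Put $A=\sup_kk^{1/\nu}b_k$. The lower estimate in (\ref{est}) gives $\sup_\ve\ve^\nu\HH_\ve\ge8^{-\nu-1}A^\nu$. For the converse take $\alpha=1/(2\nu)$. Then $b_k^{(\alpha)}\le Ak^{-1/\nu}$, and (i) follows from
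\[
\sum_{k\ge1}\log_+(K/k)\le K\log_2e\qquad(K>0).
\]

The ``if'' part of (ii) follows from (i) and the lower estimate. Conversely, let $\HH_\ve\asymp\ve^{-\nu}$ for small $\ve$. Then $\F$ is bounded, and $A<\infty$ by (i). Suppose that $b_k\le\eta k^{-1/\nu}$ for some $k$ and some small $\eta>0$. For $j\ge k$, by (\ref{bprop}), $b_j$ is at most the geometric mean of $2\eta k^{-1/\nu}$ and $Aj^{-1/\nu}$. Hence
\[
b_i^{(\alpha)}\le(2\eta A)^{1/2}k^{-1/\nu}\qquad\hbox{for all }i\ge k.
\]
At $\ve=C_\alpha(2\eta A)^{1/2}k^{-1/\nu}$, only the terms of index less than $k$ remain in (\ref{est}). They give $\HH_\ve\le C_1k\log_2(1/\eta)$. By assumption $\HH_\ve\ge c_1k\eta^{-\nu/2}$. Since $c_1$ and $C_1$ do not depend on $k$ or $\eta$, this bounds $\eta$ from below. The numbers $b_k'$ also satisfy (\ref{bprop}), so the same proof applies to them.
\qed

\begin{remark}\label{sharp}\rm
Convexity cannot replace stability, and one cannot take $\alpha=0$ in (\ref{est}).

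Let $\mu$ be the uniform measure on $\{0,1\}^{\mathbb N}$, and let $P_d$ be the orthogonal projection onto polynomials of degree at most $d$. Bonami's inequality $\|P_du\|_4\le3^{d/2}\|u\|_2$ (see \cite{OD}) gives, by duality, $\|P_d{\bf 1}_A\|_2\le3^{d/2}\mu(A)^{3/4}$. Suppose that $\|u\|_2\le1$ and $\|u-P_du\|_2\le\eta$ for all $u\in\F$. If $\F$ shatters $k$ bumps of mass at least $b/k$, then at least $k/2$ of the sets $A_i=\{f_i>0\}$ have measure at most $2/k$. For any signs $\sigma_i$ on these indices, there are $u,u'\in\F$ with
\[
\frac b2~\le~\int(u-u')\sum\sigma_i{\bf 1}_{A_i}\,d\mu~\le~2\eta+2\Big\|\sum\sigma_iP_d{\bf 1}_{A_i}\Big\|_2 .
\]
Averaging over the signs, we get $b_k\le4\eta+C_dk^{-1/4}$.

The $\LL^2$-unit ball of the range of $P_1$ is therefore a convex class with $b_k=O(k^{-1/4})$. Next, consider the functions with values in $[0,1]$ such that $\sum_i\|u-u^{(i)}\|_1\le1$, where $u^{(i)}$ is $u$ with the $i$-th variable flipped. This class is stable. By Parseval's identity one can take $\eta=d^{-1/2}$ for every $d$, so $b_k\to0$. Both classes contain all the coordinate functions, which are at mutual $\LL^1$-distance $1/2$. Neither is totally bounded.
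\end{remark}

\section{Estimates of the $\ve$-entropy by Cheeger constants}
Let $N$ be a $p$-energy, and set $\mathcal B_N=\{u\in\DD\cap\LL^p(\mu)~|~N(u)\le1\}$. Define
\[
h_k=\inf\Big\{\max_{1\le i\le k}\frac{N(f_i)}{\|f_i\|_p}~\Big|~f_1,\dots,f_k\in\DD\hbox{ disjoint},~0<\|f_i\|_p<\infty\Big\},
\]
with $\inf\emptyset=\infty$, and
\[
\theta_k=\frac1{h_k}+\sum_{j\ge k}\frac1{j\,h_j}.
\]
The sequence $h_k$ is nondecreasing. For $N(u)=|Du|(\Omega)$ and absolutely continuous $\mu$, the coarea formula shows that $h_k$ is the {\it $k$-th Cheeger constant}: the infimum of $\max_i\mathrm{Per}(A_i;\Omega)/\mu(A_i)$ over $k$ disjoint sets of finite positive measure. If $h_1=0$, then $\mathcal B_N$ is unbounded. One can then add $\|u\|_p^p$ to $N(u)^p$, which replaces $h_k^p$ by $h_k^p+1$.

\begin{theorem}\label{cheeger}
For every $p$-energy $N$ and every $\ve>0$,
\begin{equation}\label{est2}
\sup_{k\ge1}~k\log_+\frac1{4h_k\ve}~\le~\HH_\ve\big(\mathcal B_N~|~\LL^p(\mu)\big)~\le~C\sum_{k\ge1}\log_+\frac{2^{p+6}\theta_k}\ve ,
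\end{equation}
with $C$ absolute. Consequently, for every $\nu>0$,
\[
\sup_{\ve>0}~\ve^\nu\,\HH_\ve\big(\mathcal B_N~|~\LL^p(\mu)\big)~\asymp~\sup_{k\ge1}~k\,h_k^{-\nu},
\]
with constants depending only on $p$ and $\nu$. The entropy has exact order $\ve^{-\nu}$ as $\ve\to0$ if and only if $h_k\asymp k^{1/\nu}$ for $k\ge1$.
\end{theorem}

{\bf Proof.} {\it (Upper estimate)} We first show that, for all $u_1,\dots,u_m\in\mathcal B_N$ and $k\ge1$, there is a subspace $Z\subset\LL^p(\mu)$ with
\begin{equation}\label{width}
\dim Z\le2k-2,\qquad\qquad\big(\E\,\mathrm{dist}(u_j,Z)^p\big)^{1/p}\le2^{p+2}\theta_k .
\end{equation}
We may assume that $\theta_k<\infty$.

\medskip
{\bf 1.} Put $\Phi=(u_1,\dots,u_m)$ and $c^0=0$. For $K\ge0$ let
\[
q_K=\min_{c^1,\dots,c^K\in\R^m}\|d\|_p,\qquad\hbox{where}\quad d=\min_{0\le i\le K}|\Phi-c^i|_p .
\]
Since $d\le|\Phi|_p\in\LL^p(\mu)$, dominated convergence shows that $q_K\to0$. It also shows that the minimum is attained: in a minimizing sequence, centers that escape to infinity can be replaced by $0$.

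Partition $X$ into sets $X_0,\dots,X_K$ according to the optimal center nearest to $\Phi$. The functions $\tilde u_j=\sum_{i\ge1}c^i_j{\bf 1}_{X_i}$ span a space of dimension at most $K$, and $\E\|u_j-\tilde u_j\|_p^p=q_K^p$. So it suffices to bound $q_{2k-2}$.

\medskip
{\bf 2.} Fix $K\ge2k-1$ and optimal centers. For $i=1,\dots,K$ define
\[
\psi_i(y)=\frac12\Big(\min_{0\le l\le K,\ l\ne i}|y-c^l|_p-|y-c^i|_p\Big)_+,\qquad f_i=\psi_i(\Phi).
\]
The $\psi_i$ are disjoint, $1$-Lipschitz, and vanish at $0$. For $\eta>0$, property (E1) applies to $(\psi_i-\eta)_+$. So $f_i^\eta=(f_i-\eta)_+$ satisfies $\sum_iN(f_i^\eta)^p\le1$.

Let $\kappa=\lceil K/2\rceil$. By the definition of $h_\kappa$, at most $\kappa-1$ indices violate $\|f_i^\eta\|_p\le N(f_i^\eta)/h_\kappa$. Let $\eta\downarrow0$ along a sequence for which the set $I$ of the remaining indices is fixed. Then $\mathrm{Card}(I)\ge K/2$, and $f=\sum_{i\in I}f_i$ satisfies
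\[
\|2f\|_p~\le~s_K:=2/h_\kappa .
\]
Deleting the center $c^i$ replaces $d$ by $d+2f_i$. Hence
\[
q_{K-1}^p-q_K^p~\le~\int\big[(d+2f_i)^p-d^p\big]\,d\mu .
\]
We sum over $i\in I$, and use disjointness and Minkowski's inequality, to get
\begin{equation}\label{gain2}
\frac K2\big(q_{K-1}^p-q_K^p\big)~\le~\|d+2f\|_p^p-q_K^p~\le~(q_K+s_K)^p-q_K^p .
\end{equation}

\medskip
{\bf 3.} With $y=\max\{q_K,s_K\}$, inequality (\ref{gain2}) gives
\[
q_{K-1}^p~\le~y^p+p\,y^{p-1}\frac{2^ps_K}K~\le~\Big(y+\frac{2^ps_K}K\Big)^p .
\]
Thus $q_{K-1}\le\max\{q_K,s_K\}+2^ps_K/K$. Since $s_K$ is nonincreasing and $q_K\to0$, iteration yields
\[
q_{2k-2}~\le~s_{2k-1}+2^p\sum_{K\ge2k-1}\frac{s_K}K~\le~\frac2{h_k}+3\cdot2^p\sum_{j\ge k}\frac1{j\,h_j}~\le~2^{p+2}\theta_k .
\]
This proves (\ref{width}).

\medskip
{\bf 4.} Suppose that the $u_j$ are $r$-separated and lie in a ball of radius $2r$, and that $\beta_k:=2^{p+5}\theta_k\le r$. By (\ref{width}), at least half of them are within $r/4$ of $Z$. Their approximants in $Z$ are $r/2$-separated and form a set of diameter at most $9r/2$. Comparing volumes gives $m/2\le19^{2k-2}$. Since $\mathrm{diam}\,\mathcal B_N\le2/h_1\le\beta_1$, Lemma \ref{chain} gives the upper estimate.

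\bigskip
{\it (Lower estimate)} Let $h>h_k$, and take $k$ disjoint functions with $0<\|f_i\|_p<\infty$ and $N(f_i)\le h\|f_i\|_p$. By (E2), $N(u)\le2h\|u\|_p$ on their span. So $\mathcal B_N$ contains a $k$-dimensional ball of radius $1/(2h)$, and comparing volumes gives $\mathcal N_\ve\ge(4h\ve)^{-k}$. This proves (\ref{est2}).

Finally, $\theta_k\le(2+1/\alpha)\sup_{j\ge k}(j/k)^\alpha/h_j$. The proof of Corollary \ref{power}, with $1/h_k$ in place of $b_k$, therefore gives the remaining assertions.
\qed

Lower bounds for $h_k$ are easy to obtain, because one of $k$ disjoint sets must be small. This gives our first application.

\begin{corollary}\label{sob}
Let $N$ be a $p$-energy, let $\mathfrak m$ be a $\sigma$-finite measure on $X$, and let $p<\nu<\infty$. The following are equivalent.
\begin{itemize}
\item[{\rm(i)}] There is $S$ such that $\|u\|_{\LL^{\nu p/(\nu-p)}(\mathfrak m)}\le S\,N(u)$ for all $u\in\DD$.
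\item[{\rm(ii)}] There is $S'$ such that, for all $\ve>0$ and all $0\le\rho\in\LL^{\nu/p}(\mathfrak m)$,
\[
\HH_\ve\big(\mathcal B_N~|~\LL^p(\rho\,\mathfrak m)\big)~\le~\Big(\frac{S'}\ve\Big)^\nu\int_X\rho^{\nu/p}\,d\mathfrak m .
\]
\end{itemize}
The best constants satisfy $S\le S'\le C_{p,\nu}S$.
\end{corollary}
{\bf Proof.} Put $\mu=\rho\,\mathfrak m$ and $W=\int\rho^{\nu/p}d\mathfrak m$. Among $k$ disjoint functions there is one, say $f$, with $\int_{\{f\ne0\}}\rho^{\nu/p}d\mathfrak m\le W/k$. If (i) holds, H\"older's inequality gives $\|f\|_p\le S(W/k)^{1/\nu}N(f)$. Hence $k\,h_k^{-\nu}\le S^\nu W$, and (ii) follows from Theorem \ref{cheeger}.

Conversely, assume (ii). For $\ve>S'W^{1/\nu}$ the entropy is less than $1$, so the symmetric set $\mathcal B_N$ has diameter at most $2\ve$. Thus
\[
\int|u|^p\rho\,d\mathfrak m~\le~(S')^p\,\|\rho\|_{\LL^{\nu/p}(\mathfrak m)}\qquad\hbox{for }u\in\mathcal B_N .
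\]
Given $u\in\DD$ with $N(u)\le1$, property (E1) lets us apply this to $\min\{|u|,T\}$ and to every bounded $\rho$ supported on a set of finite measure. Duality and the limit $T\to\infty$ give (i) with $S=S'$.
\qed

For example, let $\Omega\subset\R^n$, $n\ge2$, be any open set of finite volume for which $BV(\Omega)$ embeds continuously in $\LL^{n/(n-1)}(\Omega)$. Then the unit ball of $BV(\Omega)$ has entropy $O(\ve^{-n})$ in $\LL^1(\Omega)$. For a cube this is the order found in \cite{DN}. Likewise, let $\Sigma$ be a minimal submanifold of dimension $n\ge2$ in a Euclidean space. The Michael--Simon inequality \cite{MS} is (i) with $p=1$, $\nu=n$ and $S=S(n)$, for compactly supported Lipschitz functions. Those with $\int_\Sigma|\nabla u|\le V$ therefore have $\LL^1$-entropy at most $C_n\mathrm{Vol}(\Sigma)(V/\ve)^n$, whatever the topology and codimension of $\Sigma$.

Our second application concerns eigenvalues.

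\begin{corollary}\label{eig}
Let $N$ be a $2$-energy such that $N^2$ is a quadratic form on $\DD\subset\LL^2(\mu)$, and let
\[
\lambda_k=\inf_{U\subset\DD,\ \dim U=k}~\sup_{0\ne u\in U}\frac{N(u)^2}{\|u\|_2^2}.
\]
Then, for all $k\ge1$,
\[
\lambda_k\le2h_k^2\qquad\hbox{and}\qquad\lambda_{3k}\ge(28\,\theta_k)^{-2}.
\]
In particular, for $\gamma>0$, one has $\lambda_k\asymp k^{2\gamma}$ as $k\to\infty$ if and only if $h_k\asymp k^\gamma$ as $k\to\infty$.
\end{corollary}
{\bf Proof.} The first inequality follows from (E2). For $\lambda>\lambda_{3k}$, take orthonormal $u_1,\dots,u_{3k}$ with $N(u_j)^2\le\lambda$. Every subspace $Z$ of dimension at most $2k$ satisfies $\E\,\mathrm{dist}(u_j,Z)^2\ge1/3$. By (\ref{width}), $3^{-1/2}\le16\sqrt\lambda\,\theta_k$, which gives the second inequality.

The two inequalities give the ``if'' part. Conversely, if $\lambda_k\asymp k^{2\gamma}$, then $1/h_j\le Aj^{-\gamma}$ for some $A$ and all large $j$. Suppose that $1/h_k\le\eta k^{-\gamma}$ for a large $k$. Taking geometric means, $1/h_j\le(A\eta)^{1/2}(jk)^{-\gamma/2}$ for $j\ge k$. Hence $\theta_k\le C_\gamma(A\eta)^{1/2}k^{-\gamma}$, and the second inequality bounds $\eta$ from below.
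\qed

On a weighted Riemannian manifold, let $h_k^{(p)}$ be the numbers associated with $N(u)=\|\nabla u\|_p$, so that $h_k^{(1)}$ are the Cheeger constants. Replacing $f$ by $f^2$ and using the Cauchy--Schwarz inequality shows that $h_k^{(1)}\le2h_k^{(2)}$. Corollary \ref{eig} then gives
\[
\lambda_{3k}^{-1/2}~\le~56\,\bigg(\frac1{h_k^{(1)}}+\sum_{j\ge k}\frac1{j\,h_j^{(1)}}\bigg).
\]
If $h_j^{(1)}\ge a\,j^\gamma$ for all $j\ge k$, it follows that $\lambda_{3k}\ge c_\gamma\,a^2k^{2\gamma}$, with $c_\gamma$ depending only on $\gamma$.

\end{document}
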